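\documentclass[final]{siamart0516}
\usepackage{amsfonts,amssymb,mathtools}
\newcommand{\wM}{\widehat{\mathcal{M}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\wQ}{\widehat{Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp curvature bounds for desingularized bounded-rank matrix and tensor sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khrulkov and Oseledets desingularized the variety of $n\times m$ matrices of rank at most $r$ and proved that the horizontal projector of the resulting manifold is Lipschitz with constant $2(\sqrt n+\sqrt{m-r})$. We show that the optimal constant is $\sqrt{2(n+m-r)}$, and that in the spectral norm it is $1$. Our main result is a global, dimension-free curvature bound which holds for matrices and for all tree tensor formats, including the Tucker, tensor train and hierarchical formats: embedded by means of projectors, the desingularization has reach exactly $1/2$, whatever the order, the sizes and the ranks. Its injectivity radius is exactly $\pi/2$, and its sectional curvature is at most $2$ in absolute value. For matrices we also find the largest normal curvature at every point.
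\end{abstract}

\begin{keywords}
low-rank matrices, tree tensor formats, desingularization, reach, Riemannian optimization
\end{keywords}

\begin{AMS}
65F30, 15A69, 53C40
\end{AMS}

\section{Introduction}
The curvature of the manifold of rank-$r$ matrices blows up near matrices of smaller rank, and so do the constants in the analysis of algorithms on it. Khrulkov and Oseledets \cite{KO} proposed to work instead with pairs $(A,Y)$, where $A\in\R^{n\times m}$ and $Y\in\R^{m\times(m-r)}$ satisfy $AY=0$ and $Y^\top Y=I$, and $Y$ is taken up to a change of basis. Such pairs form a smooth manifold. Their main theorem states that the orthogonal projector $\cP(A,Y)$ onto the horizontal space, which represents the tangent space of this manifold, satisfies
\begin{equation}\label{eq:KO}
\|\cP(A,Y)-\cP(A',Y')\|_F\le 2(\sqrt n+\sqrt{m-r})\,(\|A-A'\|_F+\|Y-Y'\|_F).
\end{equation}
The manifold was later embedded in a Euclidean space by Rebjock and Boumal \cite{RB}, and extended to the Tucker and tensor train formats by Gao, Peng and Yuan \cite{GPY}.

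No singular values appear in \cref{eq:KO}, but the estimate has three limitations. It grows with the size of the matrix. It does not prevent distant parts of the manifold from coming close to each other. Finally, its proof needs a constraint Jacobian of full rank, whereas the natural constraints for tensors are redundant. We remove all three limitations. The results are as follows.
\begin{itemize}
\item We find the optimal constants in \cref{eq:KO} in every Schatten norm (\cref{thm:lip}). The Lipschitz constant is $\sqrt{2(n+m-r)}$ in the Frobenius norm and $1$ in the spectral norm. This step is elementary.
\item We prove that for every tree tensor format the desingularization has reach exactly $1/2$ (\cref{thm:main}). This is the main result. It implies that the tangent projector of the embedded manifold has Lipschitz constant exactly $2$ in the spectral norm, and that the injectivity radius is exactly $\pi/2$ (\cref{thm:cons}).
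\item For matrices we show that the largest normal curvature at a point is $2/(1+\sigma_r^2)$ if $\sigma_r\le1$ and $1/\sigma_r$ if $\sigma_r\ge1$, where $\sigma_r=\sigma_r(A)$ (\cref{thm:point}).
\item We prove that the sectional curvature lies in $[-2,2]$ for every format, and in $[-1,2]$ for matrices and Tucker tensors. The latter interval is optimal (\cref{thm:sec}).
\end{itemize}

\subsection{Idea of the estimate}\label{sec:idea}
Let $M$ be a smooth submanifold of a Euclidean space which is closed as a subset. Its \emph{reach} is the largest $\tau$ such that every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. By a theorem of Federer \cite[Theorem 4.18]{Fed},
\begin{equation}\label{eq:federer}
\reach M=\inf_{p\in M}\rho(p),\qquad
\rho(p):=\inf_{p'\in M\setminus\{p\}}\frac{|p'-p|^2}{2\dist(p'-p,T_pM)} .
\end{equation}
Let $\II$ be the second fundamental form. If a curve in $M$ leaves $p$ with velocity $\xi$, then the normal part of its displacement after time $\varepsilon$ is $\frac12\varepsilon^2\II(\xi,\xi)+O(\varepsilon^3)$. Hence the largest normal curvature satisfies
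\begin{equation}\label{eq:kappa}
\kappa(p):=\max_{\xi\in T_pM,\ |\xi|=1}|\II(\xi,\xi)|\le 1/\rho(p).
\end{equation}
Thus one inequality for chords controls both the local and the global shape of $M$.

We obtain this inequality without inverting a Jacobian. For each chord $p'-p$ we write down a tangent vector which differs from it by an \emph{exactly quadratic} function of the chord. The model is the following. If $Q,Q'$ are orthogonal projectors, $P=I-Q$, $QX=X$ and $Q'X'=X'$, then
$$PX'-PQ'X=P(Q'-Q)(X'-X).$$
For tensors there are many such terms. We choose the tangent vector so that they are mutually orthogonal, which is why their number does not enter the bound.

\section{Curvature of desingularized matrix varieties}
For matrices we assume $1\le r<\min(n,m)$ and put $k=m-r$. The horizontal space at $(A,Y)$ consists of the pairs $(\dot A,\dot Y)$ with $\dot AY+A\dot Y=0$ and $Y^\top\dot Y=0$. After vectorization it is the kernel of
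$$N=\begin{bmatrix}Y^\top\otimes I_n& I_k\otimes A\\0&I_k\otimes Y^\top\end{bmatrix},$$
so $\cP=I-N^\dagger N$. As observed in \cite{KO}, the constraints give
\begin{equation}\label{eq:gram}
NN^\top=\begin{bmatrix}I+I_k\otimes AA^\top&0\\0&I\end{bmatrix}\succeq I .
\end{equation}
At $A=0$ the two equations decouple, and with $Q=I-YY^\top$ we have
\begin{equation}\label{eq:zero}
\cP(0,Y)=\begin{bmatrix}Q\otimes I_n&0\\0&I_k\otimes Q\end{bmatrix}.
\end{equation}

\subsection{$2\times2$ matrices}
The extremal configuration is already visible for $n=m=2$ and $r=1$. Take $A=0$ and $Y_\theta=(-\sin\theta,\cos\theta)^\top$. Then
$$Q_\theta=\frac12I+\frac12\begin{bmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{bmatrix}.$$
By \cref{eq:zero}, for small $\theta>0$ the difference $\cP(0,Y_\theta)-\cP(0,Y_0)$ has six singular values, all equal to $\sin\theta$, while $\|Y_\theta-Y_0\|_F=2\sin(\theta/2)$. So the Lipschitz constant is at least $\sqrt6$ in the Frobenius norm and at least $1$ in the spectral norm. Moreover, in the norm $\|\cdot\|_F/\sqrt2$, in which $\theta$ is arc length, the matrices $Q_\theta$ form a circle of radius $1/2$. We will see that such circles are extremal in general.

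\subsection{Optimal Lipschitz constant}
Let $\|\cdot\|_{S_q}$ be the Schatten $q$-norm, so that $q=2$ gives the Frobenius norm and $q=\infty$ gives the spectral norm $\|\cdot\|_2$.

\begin{theorem}\label{thm:lip}
Let $\cP=\cP(A,Y)$ and $\cP'=\cP(A',Y')$. For $1\le q\le\infty$,
$$\|\cP-\cP'\|_{S_q}\le(2k)^{1/q}\|A-A'\|_{S_q}+(2(n+k))^{1/q}\|Y-Y'\|_{S_q},$$
and moreover
$$\|\cP-\cP'\|_F^2\le 2k\|A-A'\|_F^2+2(n+k)\|Y-Y'\|_F^2 .$$
For all $n,m,r,q$, none of these coefficients can be decreased.
\end{theorem}
\begin{proof}
For orthogonal projectors of equal rank, the nonzero singular values of $\cP-\cP'$ are those of $(I-\cP)\cP'$, each taken twice \cite[Section I.5]{SS}. Since $N'\cP'=0$, we have $(I-\cP)\cP'=N^\dagger(N-N')\cP'$. By \cref{eq:gram}, $\|N^\dagger\|_2\le1$, so
$$\|\cP-\cP'\|_{S_q}\le2^{1/q}\|N-N'\|_{S_q}.$$
The diagonal blocks of $N-N'$ form a direct sum of $n+k$ copies of $(Y-Y')^\top$, and the off-diagonal block is a direct sum of $k$ copies of $A-A'$. The triangle inequality gives the first estimate, and summing squared entries gives the second.

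To prove sharpness, first take $A=A'=0$ and obtain $Y'$ by turning one column of $Y$ through a small angle $\theta$ towards a vector orthogonal to all columns of $Y$. Then $\|Y-Y'\|_{S_q}=2\sin(\theta/2)$, and \cref{eq:zero} gives $\|\cP-\cP'\|_{S_q}=(2(n+k))^{1/q}\sin\theta$.

Next take $Y'=Y$, $A'=0$, and $A$ of rank one and norm $\varepsilon$. Then $N\cP'$ maps $(\dot A,\dot Y)$ to $(A\dot Y,0)$. The operator $(I-\cP)\cP'$ has the same nonzero singular values as $(NN^\top)^{-1/2}N\cP'$, namely $\varepsilon/\sqrt{1+\varepsilon^2}$ with multiplicity $k$. Letting $\theta\to0$ and $\varepsilon\to0$ finishes the proof.
\end{proof}

Thus the growth of the constant in \cref{eq:KO} comes only from multiplicities of singular values. We now turn to the global statement.

\section{Desingularization of tree tensor varieties}
\subsection{General construction}
Let $o=\{1,\dots,d\}$ and $H_t=\bigotimes_{i\in t}\R^{n_i}$ for $t\subseteq o$. For a tensor $X\in H_o$, let $X^{(t)}$ be its unfolding with rows indexed by the modes in $t$. A \emph{tree format} is a family $\T$ of nonempty proper subsets of $o$, any two of which are disjoint or nested, together with positive integers $r_t$, $t\in\T$. It defines the variety
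$$\mathcal M=\{X\in H_o:\operatorname{rank}X^{(t)}\le r_t\text{ for all }t\in\T\}.$$
The singletons give the Tucker format, the sets $\{j,\dots,d\}$ with $j\ge2$ give the tensor train format, and a binary dimension tree without its root gives the hierarchical format.

The \emph{children} of $t\in\T\cup\{o\}$ are the maximal members of $\T$ strictly contained in $t$. Let $m_t$ be the product of the $r_c$ over the children $c$ of $t$ and of the $n_i$ over those $i\in t$ which lie in no child. If $r_t\ge m_t$, then the rank bound at $t$ follows from the bounds at its children and can be dropped. We therefore assume throughout that
\begin{equation}\label{eq:adm}
r_t\le m_t\text{ for all }t\in\T,\qquad r_t<m_t\text{ for some maximal }t\in\T.
\end{equation}

An operator on $H_s$ also acts on $H_t$ for $t\supseteq s$, as the identity on the remaining modes. This preserves its spectral norm, and operators on disjoint sets of modes commute. Let $\E=H_o\times\prod_{t\in\T}\operatorname{Sym}(H_t)$, with the Euclidean norm
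\begin{equation}\label{eq:norm}
|(X,(S_t))|^2=\|X\|_F^2+\frac12\sum_{t\in\T}\|S_t\|_F^2 .
\end{equation}
The \emph{desingularization} $\wM\subset\E$ is the set of points $p=(X,(Q_t))$ in which each $Q_t$ is an orthogonal projector of rank $r_t$ on $H_t$ and
\begin{equation}\label{eq:def}
Q_tX=X,\qquad Q_sQ_t=Q_t\quad\text{for all }s,t\in\T,\ s\subseteq t .
\end{equation}
By \cref{eq:def}, all the $Q_t$ commute. We put $P_t=I-Q_t$. For $t\in\T\cup\{o\}$, let $\wQ_t$ be the product of the $Q_c$ over the children of $t$. It is an orthogonal projector of rank $m_t$ on $H_t$.

The matrix case is $d=2$, $\T=\{\{1\}\}$, $X=A^\top$ and $Q=I-YY^\top$. For horizontal $\dot Y$ we have $\frac12\|\dot Q\|_F^2=\|\dot Y\|_F^2$, so \cref{eq:norm} induces the Frobenius metric on the horizontal spaces of \cite{KO}. Up to the isometry $Q_t\mapsto P_t$, the set $\wM$ is the manifold of \cite{RB} for matrices and that of \cite{GPY} for the Tucker and tensor train formats.

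We fix a total order $<$ on $\T$ such that $s\subsetneq t$ implies $s<t$.

\begin{lemma}\label{lem:smooth}
The set $\wM$ is closed in $\E$ and is a connected smooth submanifold of dimension $m_o+\sum_{t\in\T}r_t(m_t-r_t)$. The map $p\mapsto X$ sends it onto $\mathcal M$.
\end{lemma}
\begin{proof}
Choose the $Q_t$ in increasing order. By \cref{eq:def}, the range of $Q_t$ is an arbitrary $r_t$-dimensional subspace of the range of $\wQ_t$, and $\wQ_t$ depends smoothly on the earlier choices. So the admissible tuples $(Q_t)$ form an iterated Grassmann bundle, which is a compact connected submanifold. The set $\wM$ is the vector bundle over it whose fiber is the range of $\wQ_o$.

The equation $Q_tX=X$ gives $\operatorname{rank}X^{(t)}\le r_t$. Conversely, let $X\in\mathcal M$ and suppose that $Q_s$ with $Q_sX=X$ has been chosen for all $s<t$. Then $\wQ_tX=X$, so the column space of $X^{(t)}$ lies in the range of $\wQ_t$. We enlarge it there to a subspace of dimension $r_t$, which defines $Q_t$.
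\end{proof}

\subsection{Tangent space of $\wM$}
Fix $p\in\wM$ and write $T_p=T_p\wM$. For $Z\in H_o$ and operators $D_t=P_tD_tQ_t$ on $H_t$, we use the notation
$$[Z,(D_t)]:=(Z,(D_t+D_t^\top)),\qquad |[Z,(D_t)]|^2=\|Z\|_F^2+\sum_t\|D_t\|_F^2 .$$
These vectors form a subspace $\E_0$. Its orthogonal complement $\E_1$ consists of the vectors $(0,(S_t))$ in which $S_t$ commutes with $Q_t$. Differentiating $Q_t^2=Q_t$ shows that $T_p\subseteq\E_0$. In particular, every vector in $\E_1$ is normal to $\wM$ at $p$.

\begin{lemma}\label{lem:tangent}
Let $K=\wQ_oK\in H_o$, and for $s\in\T$ let $B_s=(\wQ_s-Q_s)B_sQ_s$ be an operator on $H_s$. Then
$$\Big[K+\sum_sB_sX,\ \Big(\sum_{s\subseteq t}B_sQ_t\Big)_{t}\Big]\in T_p .$$
\end{lemma}
\begin{proof}
By linearity we can treat $K$ and each $B_s$ separately. For $K$ we use the line $(X+\varepsilon K,(Q_t))$.

For $B_s$, consider the orthogonal operator $G=\exp(\varepsilon(B_s-B_s^\top))$. It commutes with $Q_t$ if $t$ is disjoint from $s$. It also does so if $t\subsetneq s$, because then $Q_tB_s=B_s=B_sQ_t$. Replace $X$ by $GX$, replace $Q_t$ by $GQ_tG^\top$ for $t\supseteq s$, and keep the other projectors. As operators on $H_o$, all projectors have then been conjugated by $G$, so \cref{eq:def} still holds. Since $B_s^\top X=0$ and $B_s^\top Q_t=0$ for $t\supseteq s$, the velocity at $\varepsilon=0$ has components $B_sX$ and $B_sQ_t+Q_tB_s^\top$, $t\supseteq s$, as required.
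\end{proof}

For $t\in\T\cup\{o\}$ and $s\in\T$ with $s\subseteq t$, define an operator on $H_t$ by
$$\Pi_s^t=P_s\prod_{c<s,\ c\subseteq t}Q_c .$$
For fixed $t$ these are orthogonal projectors with mutually orthogonal ranges, and their sum telescopes:
\begin{equation}\label{eq:tele}
\sum_{s\subseteq t}\Pi_s^t=P_t\quad(t\in\T),\qquad\sum_s\Pi_s^o=I-\wQ_o .
\end{equation}
The next lemma is the quadratic identity announced in \cref{sec:idea}.

\begin{lemma}\label{lem:chord}
Let $p'=(X',(Q_t'))\in\wM$, and put $\Delta=X'-X$ and $\Delta_t=Q_t'-Q_t$. Then $p'-p-R_0-R_1\in T_p$, where
\begin{align*}
R_0&=\Big[\sum_s\Pi_s^o\Delta_s\Delta,\ \Big(\sum_{s\subsetneq t}\Pi_s^t\Delta_s\Delta_tQ_t\Big)_t\Big]\in\E_0,\\
R_1&=\big(0,(P_t\Delta_t^2P_t-Q_t\Delta_t^2Q_t)_t\big)\in\E_1 .
\end{align*}
\end{lemma}
\begin{proof}
We will use the relations
\begin{equation}\label{eq:rel}
P_t\Delta_t=P_tQ_t',\qquad\Delta_tQ_t=-P_t'Q_t,\qquad\Pi_s^t\Delta_s=\Pi_s^tQ_s' .
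\end{equation}
They give $P_t\Delta_t^2P_t=P_t\Delta_tP_t$ and $-Q_t\Delta_t^2Q_t=Q_t\Delta_tQ_t$. Therefore $R_1$ is the $\E_1$-component of $p'-p$, and the $\E_0$-component is $[\Delta,(P_tQ_t'Q_t)]$.

From the latter we subtract the tangent vector of \cref{lem:tangent} with
$$K=\wQ_o\Delta,\qquad B_s=(\wQ_s-Q_s)Q_s'Q_s .$$
Every $c<s$ is strictly contained in $s$ or disjoint from it, and every $c\subsetneq s$ precedes $s$. Hence $\Pi_s^t=(\wQ_s-Q_s)C$, where $C$ is a product of projectors $Q_c$ with $c\subseteq t$ disjoint from $s$. The operator $C$ commutes with $Q_s'$. Also $CQ_t=Q_t$ if $t\in\T$, and $CX=X$ if $t=o$. It follows that
$$B_sX=\Pi_s^oQ_s'X,\qquad B_sQ_t=\Pi_s^tQ_s'Q_t\quad(s\subseteq t).$$
By \cref{eq:tele} and $Q_s'X'=X'$, the first component of the difference is
$$\Delta-K-\sum_sB_sX=(I-\wQ_o)X'-\sum_s\Pi_s^oQ_s'X=\sum_s\Pi_s^oQ_s'\Delta .$$
By \cref{eq:tele} and $Q_s'Q_t'=Q_t'$, the component with index $t$ is
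$$P_tQ_t'Q_t-\sum_{s\subseteq t}B_sQ_t=\sum_{s\subseteq t}\Pi_s^t(Q_t'-Q_s')Q_t=-\sum_{s\subsetneq t}\Pi_s^tQ_s'P_t'Q_t .$$
By \cref{eq:rel}, these are the components of $R_0$.
\end{proof}

\subsection{Computation of the reach}
Let $\sigma_t$ be the $r_t$-th largest singular value of $X^{(t)}$, with $\sigma_t=0$ if the rank is smaller than $r_t$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $p,p'\in\wM$, $\delta=|p'-p|$ and $b_t^2=\frac12\|Q_t'-Q_t\|_F^2$. Then
\begin{equation}\label{eq:main}
\dist(p'-p,T_p)^2\le\sum_{s\in\T}b_s^2\,(\delta^2-\sigma_s^2b_s^2)\le\delta^4 .
\end{equation}
For every tree format satisfying \cref{eq:adm}, $\reach\wM=1/2$.
\end{theorem}
\begin{proof}
Put $a=\|\Delta\|_F$, so that $\delta^2=a^2+\sum_tb_t^2$. Computing on $H_t$, we have
$$b_t^2=r_t-\tr(Q_tQ_t')=\|P_tQ_t'\|_F^2=\|P_t'Q_t\|_F^2 .$$
Since the spectral norm does not change when we pass from $H_s$ to $H_t$,
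\begin{equation}\label{eq:spec}
\|\Pi_s^tQ_s'\|_2\le\|P_sQ_s'\|_2\le b_s .
\end{equation}
Next, $P_s'\Delta=-P_s'X$ and $X^{(s)}X^{(s)\top}\succeq\sigma_s^2Q_s$, so
\begin{equation}\label{eq:sig}
0\le\|Q_s'\Delta\|_F^2=a^2-\tr\big(P_s'X^{(s)}X^{(s)\top}\big)\le a^2-\sigma_s^2b_s^2 .
\end{equation}
In each component of $R_0$ the summands are orthogonal. By \cref{eq:rel} they equal $(\Pi_s^oQ_s')(Q_s'\Delta)$ in the first component and $-(\Pi_s^tQ_s')(P_t'Q_t)$ in the others. So \cref{eq:spec,eq:sig} give
$$|R_0|^2\le\sum_sb_s^2(a^2-\sigma_s^2b_s^2)+\sum_{s\subsetneq t}b_s^2b_t^2 .$$
The operators $P_t\Delta_t^2P_t$ and $Q_t\Delta_t^2Q_t$ are orthogonal to each other, and both are positive semidefinite with trace $b_t^2$. Hence $|R_1|^2\le\sum_tb_t^4$. By \cref{lem:chord},
$$\dist(p'-p,T_p)^2\le|R_0|^2+|R_1|^2\le\sum_sb_s^2\Big(a^2-\sigma_s^2b_s^2+\sum_{t\supseteq s}b_t^2\Big).$$
This proves \cref{eq:main}, and \cref{eq:federer} gives $\reach\wM\ge1/2$.

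For the reverse inequality, take a maximal $t$ with $r_t<m_t$ and a point $p$ with $X=0$. Choose unit vectors $u$ in the range of $Q_t$ and $v$ in the range of $\wQ_t-Q_t$, and put
$$u_\theta=u\cos\theta+v\sin\theta,\qquad v_\theta=-u\sin\theta+v\cos\theta .$$
Let $\gamma(\theta)$ be obtained from $p$ by replacing $Q_t$ with $Q_t-uu^\top+u_\theta u_\theta^\top$. Since $t$ is maximal and $X=0$, this point lies in $\wM$. The chord $\gamma(\pi/2)-\gamma(0)$ has the single nonzero component $vv^\top-uu^\top$. It has length $1$ and lies in $\E_1$, so $\rho(p)\le1/2$.
\end{proof}

As in the $2\times2$ example, $\gamma$ is a circle of radius $1/2$ traversed at unit speed. Its acceleration has the single component $2(v_\theta v_\theta^\top-u_\theta u_\theta^\top)$ and so is normal to $\wM$ at $\gamma(\theta)$. Thus $\gamma$ is a closed geodesic of length $\pi$.

The weight $\frac12$ in \cref{eq:norm} is only a normalization. Suppose it is replaced by $\alpha>0$, as in the family of metrics of \cite{RB}. The map $(X,(S_t))\mapsto(\sqrt{2\alpha}\,X,(S_t))$ preserves $\wM$ and is a similarity of ratio $\sqrt{2\alpha}$ from the old norm to the new one. So the reach becomes $\sqrt{\alpha/2}$, and the results below rescale accordingly.

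\subsection{Variation of the tangent space and injectivity radius}
Let $\cP_p$ be the orthogonal projector of $\E$ onto $T_p$. The inequalities in the next theorem are standard consequences of a bound on the reach, see \cite{BLW,Fed}. We include the short arguments, since $\wM$ is not compact.

\begin{theorem}\label{thm:cons}
For every tree format satisfying \cref{eq:adm} the following statements hold.
\begin{enumerate}
\item For all $p,p'\in\wM$ we have $\|\cP_p-\cP_{p'}\|_2\le2|p-p'|$, and the constant $2$ is optimal.
\item The injectivity radius of $\wM$ is $\pi/2$.
\item For $\mu<1/2$, the nearest point projection onto $\wM$ is single-valued and $(1-2\mu)^{-1}$-Lipschitz on the set of points within distance $\mu$ of $\wM$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \cref{thm:main,eq:kappa}, $|\II(\xi,\xi)|\le2|\xi|^2$. Polarization gives $|\II(\xi,\eta)|\le2$ for unit tangent vectors $\xi,\eta$. The manifold is complete because it is closed in $\E$.

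For the first statement we may assume $\delta=|p-p'|<1/2$, since the left side is at most $1$. By \cite[Theorem 1]{BLW}, two points of a closed set of reach $\tau$ at distance $\delta<2\tau$ have intrinsic distance at most $2\tau\arcsin(\delta/(2\tau))$. So $p$ and $p'$ are joined by a geodesic of length $\ell\le\arcsin\delta$. A unit tangent vector transported in parallel along it moves on the unit sphere of $\E$ with speed at most $2$. Its initial and final positions therefore differ by at most $2\sin\ell\le2\delta$. Hence
$$\|\cP_p-\cP_{p'}\|_2=\|(I-\cP_{p'})\cP_p\|_2\le2\delta .$$
On the circle $\gamma$, for small $\theta>0$, the component of $\gamma'(\theta)$ normal to $T_{\gamma(0)}$ has length $\sin2\theta$, while $|\gamma(\theta)-\gamma(0)|=\sin\theta$. So the constant is optimal.

For the second statement, the Gauss equation bounds the sectional curvature from above by $4$, so there are no conjugate points along geodesics shorter than $\pi/2$. A unit speed geodesic $\zeta$ satisfies $|\zeta''|\le2$. If its length $\ell$ lies in $(0,\pi)$, then
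$$\langle\zeta(\ell)-\zeta(0),\zeta'(\ell/2)\rangle\ge\int_{-\ell/2}^{\ell/2}\cos2\theta\,d\theta=\sin\ell>0 .$$
Thus every geodesic loop has length at least $\pi$. A nearest cut point of $p$ is either conjugate to $p$ along a minimizing geodesic or the midpoint of a geodesic loop at $p$ made of two minimizing geodesics \cite[Chapter 13]{dC}. So the injectivity radius is at least $\pi/2$, and the closed geodesic $\gamma$ gives equality.

The third statement is \cite[Theorem 4.8(8)]{Fed}, which gives the constant $\tau/(\tau-\mu)$ for a set of reach $\tau$.
\end{proof}

In particular, the projection retraction is well defined for all tangent steps shorter than $1/2$. Also, if $F:H_o\to\R$ has an $L$-Lipschitz gradient, then the Riemannian gradient $\cP_p(\nabla F(X),0)$ of its pullback changes by at most $(L+2\|\nabla F(X)\|_F)|p-p'|$ between $p$ and $p'$. Neither statement depends on the format or on the singular values.

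\section{Curvature at a point}
\subsection{Dependence on the singular values}
Define
$$h(\sigma)=\begin{cases}(1+\sigma^2)/2,&0\le\sigma\le1,\\ \sigma,&\sigma\ge1.\end{cases}$$

\begin{theorem}\label{thm:point}
At every $p\in\wM$,
$$\kappa(p)^2\le\rho(p)^{-2}\le\min\Big\{4,\ \sum_{s\in\T}h(\sigma_s)^{-2}\Big\}.$$
For matrices, $\rho(p)=1/\kappa(p)=h(\sigma_r(A))$ at every point.
\end{theorem}
\begin{proof}
We have
\begin{equation}\label{eq:max}
\max\{x(1-\sigma^2x):0\le x\le(1+\sigma^2)^{-1}\}=\frac1{4h(\sigma)^2}.
\end{equation}
Indeed, the maximum is attained at the right endpoint if $\sigma\le1$, and at $x=1/(2\sigma^2)$ if $\sigma\ge1$. By \cref{eq:sig}, $\delta^2\ge a^2+b_s^2\ge(1+\sigma_s^2)b_s^2$. Dividing \cref{eq:main} by $\delta^4$ and applying \cref{eq:max} with $x=b_s^2/\delta^2$ to each term proves the first claim.

For matrices, write $X=A^\top$ and $\sigma=\sigma_r(A)$. Choose unit vectors $u,v\in\R^m$ and $w\in\R^n$ such that
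$$Qu=u,\qquad\|X^\top u\|=\sigma,\qquad Qv=0,\qquad Xw=0 .$$
This is possible since $r<\min(n,m)$. The vectors $\nu_1=(vw^\top,0)$ and $\nu_2=(0,vv^\top-uu^\top)$ are orthonormal. Both are normal to $\wM$, because $\nu_2\in\E_1$ and every tangent vector satisfies $v^\top\dot Xw=v^\top(\dot QX+Q\dot X)w=0$.

Let $\lambda^2+(1+\sigma^2)\beta^2=1$ and $G=\exp(\varepsilon\beta(vu^\top-uv^\top))$. The curve
$$\varepsilon\mapsto\big(G(X+\varepsilon\lambda uw^\top),\ GQG^\top\big)$$
lies in $\wM$. At $\varepsilon=0$ its velocity $[\lambda uw^\top+\beta vu^\top X,\ \beta vu^\top]$ has norm $1$, and its acceleration is
$$2\lambda\beta\nu_1+2\beta^2\nu_2-\beta^2(uu^\top X,0).$$
The last term is tangent, so $\kappa(p)^2\ge4\beta^2(\lambda^2+\beta^2)=4\beta^2(1-\sigma^2\beta^2)$. Maximizing over $\beta$ with \cref{eq:max} gives $\kappa(p)\ge1/h(\sigma)$, which completes the proof.
\end{proof}

The largest normal curvature of the fixed-rank manifold is $1/\sigma_r$ \cite{FL}. So the desingularization leaves this quantity unchanged for $\sigma_r\ge1$ and strictly reduces it for $0<\sigma_r<1$.

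\subsection{Sectional curvature}
The bound $|\II|\le2$ and the Gauss equation give the interval $[-8,4]$ for the sectional curvature. The exact remainder in \cref{lem:chord} gives a smaller one.

\begin{theorem}\label{thm:sec}
The sectional curvature of $\wM$ lies in $[-2,2]$. If the members of $\T$ are pairwise disjoint, as for matrices and Tucker tensors, it lies in $[-1,2]$. For matrices the value $-1$ is always attained, and the value $2$ is attained whenever $r\ge2$ and $m-r\ge2$.
\end{theorem}
\begin{proof}
For tangent vectors $\xi=[Z,(D_t)]$ and $\tilde\xi=[\tilde Z,(\tilde D_t)]$, put
$$W(\xi,\tilde\xi)=\Big[\sum_s\Pi_s^oD_s\tilde Z,\ \Big(\sum_{s\subsetneq t}\Pi_s^tD_s\tilde D_t\Big)_t\Big].$$
Apply \cref{lem:chord} to a point $p'=p+\varepsilon\xi+O(\varepsilon^2)$ moving along a smooth curve in $\wM$. Take normal parts, divide by $\varepsilon^2$ and let $\varepsilon\to0$. We obtain $\II=\II_0+\II_1$, where
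\begin{equation}\label{eq:II}
\begin{split}
\II_0(\xi,\xi)&=2(I-\cP_p)W(\xi,\xi)\in\E_0,\\
\II_1(\xi,\xi)&=2\big(0,(D_tD_t^\top-D_t^\top D_t)_t\big)\in\E_1 .
\end{split}
\end{equation}
Extend all bilinear maps complex bilinearly and use Hermitian norms. For orthonormal $\xi,\eta\in T_p$, put $z=\xi+i\eta$. The Gauss equation reads
\begin{equation}\label{eq:gauss}
\sec(\xi,\eta)=\langle\II(\xi,\xi),\II(\eta,\eta)\rangle-|\II(\xi,\eta)|^2
=\tfrac14\big(|\II(z,\bar z)|^2-|\II(z,z)|^2\big).
\end{equation}
Since $\E_0\perp\E_1$, the contributions of $\II_0$ and $\II_1$ add. From now on let $Z$ and $D_t$ denote the complex components of $z$, and put $x=\|Z\|_F^2$ and $y_t=\|D_t\|_F^2$. Then $x+\sum_ty_t=2$.

By the orthogonality of the $\Pi_s^t$, both $|W(z,z)|^2$ and $|W(z,\bar z)|^2$ are at most
$$\omega=x\sum_sy_s+\sum_{s\subsetneq t}y_sy_t .$$
We have $\II_0(z,z)=2(I-\cP_p)W(z,z)$ and $\II_0(z,\bar z)=2(I-\cP_p)\re W(z,\bar z)$. So the contribution of $\II_0$ to \cref{eq:gauss} lies in $[-\omega,\omega]$.

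With $D=D_t$, the component of $\II_1$ with index $t$ contributes
$$g_t=\tfrac12\big(\|\re DD^*\|_F^2+\|\re D^*D\|_F^2-\|D^\top D\|_F^2-\|DD^\top\|_F^2\big).$$
For $J=DD^*$ we have
$$0\le\|D^\top D\|_F^2=\tr(J\bar J)=\|\re J\|_F^2-\|\im J\|_F^2,$$
and hence $\|\im J\|_F^2\le\frac12\|J\|_F^2\le\frac12y_t^2$. The same holds for $J=D^*D$, with $DD^\top$ in place of $D^\top D$. Therefore
$$g_t=\tfrac12\big(\|\im DD^*\|_F^2+\|\im D^*D\|_F^2\big)\in\big[0,\tfrac12y_t^2\big].$$
Adding the contributions, we find
$$-\omega\le\sec(\xi,\eta)\le\omega+\frac12\sum_ty_t^2\le\frac12\Big(x+\sum_ty_t\Big)^2=2 .$$
In particular $\omega\le2$. If no two members of $\T$ are nested, then $\omega=x(2-x)\le1$. This proves the bounds.

For sharpness in the matrix case, take $X=0$ and $u,v,w$ as in the proof of \cref{thm:point}. The vectors $\xi=[uw^\top,0]$ and $\eta=[0,vu^\top]$ are tangent and orthonormal. By \cref{eq:II}, $\II(\xi,\xi)=0$ and $\II(\xi,\eta)=\nu_1$, so $\sec(\xi,\eta)=-1$.

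If $r\ge2$ and $m-r\ge2$, choose orthonormal $u_1,u_2$ in the range of $Q$ and orthonormal $v_1,v_2$ in its kernel. Let $z=[0,D]$ with $D=(v_1+iv_2)(u_1+iu_2)^\top/\sqrt2$. Its real and imaginary parts are orthonormal tangent vectors. Here $\omega=0$ and $\|\im DD^*\|_F^2=\|\im D^*D\|_F^2=2$, so the sectional curvature equals $2$.
\end{proof}

We do not know whether the lower bound $-2$ is optimal for nested formats.

\section{Related work}
The manifold of pairs $(A,Y)$, the matrix $N$ and the identity \cref{eq:gram} are from \cite{KO}. \Cref{thm:lip} follows the argument given there, with a sharper perturbation step. The embedding by projectors and the weighted metrics are taken from \cite{RB}. That paper also treats the projection retraction and bounds the Riemannian Hessian of pulled-back functions, which controls a part of the second fundamental form in the matrix case. Convergence guarantees for optimization through the desingularization are given in \cite{LKB,RB}. The Tucker and tensor train desingularizations and their smoothness are due to \cite{GPY}, and \cref{lem:smooth} is the direct extension to trees. Telescoping sums such as \cref{eq:tele} are a standard tool for tensor formats and appear in \cite{GPY} as well. To our knowledge, the reach, the injectivity radius and the range of the sectional curvature of these desingularizations have not been determined before.

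For the Grassmannian alone, which is the fiber over the zero matrix, the reach was found by Tinarrage \cite{Tin} and the sectional curvature bounds $[0,2]$ by Wong \cite{Wong}. Our estimate of $g_t$ is Wong's bound. \Cref{thm:main} shows that coupling any number of Grassmannians to each other and to an unbounded tensor causes no loss of reach. For general relations between the reach, geodesics and tangent spaces, see \cite{BLW,Fed,LW}.

Curvature estimates for manifolds of fixed rank are given in \cite{FL,KL} for matrices and in \cite{BEU,BZ,LRSV} for tensors. They necessarily contain inverses of singular values. The reach of the manifold of rank-one tensors of unit norm is computed in \cite{BE}.

\end{document}
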